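\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pc}{\mathcal P}
\newcommand{\G}{\mathcal G}
\newcommand{\af}{\mathfrak a}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Proj}{\operatorname{Proj}}

\title{Convergence of a Dual Stochastic Galerkin Method for Box-Constrained Elliptic Optimal Control with Random Controls and Lognormal Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal control of an elliptic PDE with a lognormal diffusion coefficient. The control depends on the random parameters and obeys pointwise bounds $a\le u\le b$ with $a<b$. For such coefficients the Hermite stochastic Galerkin discretization of the state equation is unstable in mean square, and the known remedies change the measure or the test space. We prove that the dual stochastic Galerkin method of Li, Onwunta and Wang converges without any such change. This holds for every variance and without smoothness of the coefficient, provided that the total degree $P$ and the mesh size $h$ satisfy $P\ge C\log^3(1/h)$. The control terms may be integrated exactly, or by any positive cubature of degree $2P$ in $K\le\sqrt P$ variables. For a deterministic or Lipschitz target and a fixed regularization parameter, the stochastic discretization error is $O(P^{-1/4}\log P)$, uniformly in $K$ as long as the expected supremum of the Gaussian field stays bounded. It is $O(P^{-1/2})$ under a summability condition on the modes. The state converges at half these orders uniformly as the regularization parameter tends to zero. The convergence is produced by the optimization: there are problems of arbitrarily small variance for which the Galerkin states of the pathwise optimal control are unbounded.
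\end{abstract}

\section{Introduction}\label{sec:intro}

Elliptic optimal control problems with pointwise control bounds are well understood when the coefficients are known~\cite{Tro,HIK}. When they are random, a common discretization is the stochastic Galerkin (SG) method, which expands the state and the adjoint in polynomials of the parameters~\cite{GS,RW,WY}. Li, Onwunta and Wang~\cite{LOW} recently treated random, box-constrained controls in this way through Fenchel duality. Their control is not expanded in polynomials. It is recovered by projecting the polynomial adjoint onto the box, and one semismooth equation remains to be solved. They assume uniform ellipticity and name the extension to lognormal coefficients, by means of weighted spaces, as future work.

The lognormal model is the standard one for flow in porous media, and it is a difficult one for Galerkin methods. The averaged bilinear form is neither bounded nor coercive in the mean-square norm. Mugler and Starkloff~\cite{MS} showed that the standard SG approximations need not converge in that norm, and they restored convergence with weighted test functions. Gittelson~\cite{Git} instead projects with respect to a stronger Gaussian measure, and the adaptive methods in~\cite{EMPS,EH} also work in such adapted spaces. For optimal control the failure matters directly, because the mean-square norm of the state is the quantity being minimized.

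The results known to us for lognormal problems with random controls avoid the Galerkin projection. Ali, Ullmann and Hinze~\cite{AUH} analyze the box-constrained problem sample by sample, with finite elements and multilevel Monte Carlo. Chen and Ghattas~\cite{CG} study sparse polynomial approximation of the exact solution of the problem without constraints, in the spirit of~\cite{BCDM}. We know of no convergence theorem for the standard SG method in the lognormal, box-constrained case.

In this paper we show that weighted spaces are not needed. Let $(y_h,u_h)$ be the optimal pair after discretization in space only, and let $(y_P,u_P)$ be its SG approximation of total degree $P$ in $K$ Gaussian variables. Suppose that $a<b$, that the target is deterministic or Lipschitz in the parameters, and that $P\ge C\log^3(1/h)$ on a quasi-uniform mesh. If a positive cubature of degree $2P$ replaces exact integration, suppose also that $K\le\sqrt P$, and measure the control error at its nodes. Theorem~\ref{thm:main} states that, for every variance and every regularization parameter $\gamma\in(0,1]$,
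\[
 \norm{y_P-y_h}^2+\gamma\norm{u_P-u_h}^2\le C\,\frac{\omega^2}{\gamma+\omega}.
\]
One may always take $\omega=P^{-1/4}\log P$. For a deterministic target, $C$ then depends on the Gaussian field only through its expected supremum. Under a summability condition on the modes one may take $\omega=P^{-1/2}$, which for fixed $\gamma$ is the best possible order over Lipschitz targets. It follows that the fully discrete states of~\cite{LOW} converge for the exponential of any Gaussian field with continuous paths, when the discretization is refined subject to the two conditions above (Corollary~\ref{cor:full}).

The usual proof inserts the optimal control into the discrete state equation. That cannot work here, since the resulting states can be unbounded however small the variance is (Example~1). We construct instead a nearby admissible control whose state is so close to a polynomial that the instability has nothing to amplify. The construction averages local Taylor polynomials of the solution operator against a positive Gaussian kernel. Positivity preserves the box, and the residual is small enough in the maximum norm to be absorbed by the control. Averaged Taylor polynomials~\cite{DS}, Jackson kernels~\cite{DL} and error bounds by duality gaps~\cite{Repin} are classical. What makes them work together here is a dimension-free bound on the Hermite coefficients of such averages.

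Section~\ref{sec:problem} states the problem, and Section~\ref{sec:gap} introduces the duality gap. Section~\ref{sec:sg} describes the discretization, and Section~\ref{sec:conv} proves its convergence. Section~\ref{sec:examples} contains two examples of divergence, and Section~\ref{sec:concl} lists what remains open.

\section{Problem formulation and well-posedness}\label{sec:problem}

\subsection{The optimal control problem}

Let $D\subset\R^d$ be a bounded Lipschitz domain, and let $\xi$ be a standard Gaussian vector in $\R^K$, with law $\rho$ and expectation $\E$. The coefficient is
\[
 \kappa(x,\xi)=\kappa_0(x)e^{g(x,\xi)},\qquad g(x,\xi)=\sum_{j=1}^K g_j(x)\xi_j,
\]
where $\kappa_0>0$ and $\kappa_0,1/\kappa_0,g_j\in L^\infty(D)$. Put $H=L^2(D)$ and $V=H_0^1(D)$, with $\norm v_V^2=\int_D\kappa_0|\nabla v|^2$. For finite bounds $a<b$ and $0<\gamma\le1$, the problem is
\begin{equation}\label{eq:ocp}
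\begin{aligned}
 \min_{y,u}\quad&\tfrac12\E\norm{y-y_d}_H^2+\tfrac\gamma2\E\norm u_H^2\\
 \text{subject to}\quad&-\nabla\cdot(\kappa\nabla y)=u\ \text{ in }D,\qquad y=0\ \text{ on }\partial D,\qquad a\le u(x,\xi)\le b.
\end{aligned}
\end{equation}

\begin{assumption}\label{ass:data}
There is a seminorm $|\cdot|_*$ on $\R^K$ such that, for all $\xi,\eta\in\R^K$,
\[
 \norm{g(\cdot,\xi)}_{L^\infty(D)}\le|\xi|_*,\qquad \norm{y_d(\xi)-y_d(\eta)}_H\le|\xi-\eta|_*.
\]
\end{assumption}

For a deterministic target one takes $|\xi|_*=\norm{g(\cdot,\xi)}_{L^\infty(D)}$, and the assumption is no restriction. With $|\cdot|$ the Euclidean norm and $e_j$ the unit vectors, define
\[
 \sigma=\max_{|\xi|=1}|\xi|_*,\qquad \mu=\E|\xi|_*,\qquad \mu'=\Bigl(\sum_{j=1}^K|e_j|_*^{2/3}\Bigr)^{3/2}.
\]
Then $\sum_jg_j(x)^2\le\sigma^2$ almost everywhere, and $\sqrt{2/\pi}\,\sigma\le\mu\le\sum_j|e_j|_*\le\mu'$. Gaussian concentration~\cite{LT} gives, for $t>0$ and $r\ge1$,
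\begin{equation}\label{eq:conc}
 \rho(|\xi|_*>\mu+t)\le e^{-t^2/(2\sigma^2)},\qquad (\E|\xi|_*^r)^{1/r}\le C\sqrt r,\qquad \E e^{t|\xi|_*}\le C_t,
\end{equation}
with constants that depend on the seminorm only through an upper bound for $\mu$.

\subsection{The spatial discretization and the pathwise problem}

Let $V_h\subset V$ be finite-dimensional, and let $L_h:V_h\to H$ be linear with $\norm{L_hv}_H\le C_L\norm v_V$. Define $A(\xi):V_h\to V_h'$ and $B,M:H\to V_h'$ by
\[
 \langle A(\xi)y,v\rangle=\int_D\kappa\nabla y\cdot\nabla v,\qquad
 \langle Bu,v\rangle=(u,L_hv)_H,\qquad \langle Mq,v\rangle=(q,v)_H.
\]

\begin{assumption}\label{ass:mesh}
The operators $B$ and $M$ have linear right inverses $B^+:V_h'\to L^\infty(D)$ and $M^+:V_h'\to H$ of norm at most $\Lambda$, where $\Lambda\ge1$.
\end{assumption}

Two choices are of interest. If $L_h$ is the inclusion, we obtain the variational discretization of~\cite{Hinze}. The choice in~\cite{LOW} is mass lumping for bilinear elements on a uniform mesh of a square. It corresponds to $L_hv=\sum_rv(x_r)1_{D_r}$, where $D_r$ is the square centred at the interior node $x_r$ whose area is the lumped mass of that node. In both cases we may take $B^+f=L_hw$, where $w\in V_h$ solves $(L_hw,L_hv)_H=\langle f,v\rangle$ for all $v\in V_h$, and define $M^+$ likewise. On quasi-uniform meshes the inverse inequalities then give $\Lambda\le Ch^{-1-d/2}$.

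The Lax--Milgram lemma and the resolvent identity yield
\begin{equation}\label{eq:Abounds}
 \norm{A(\xi)^{\pm1}}\le e^{|\xi|_*},\qquad
 \norm{A(\xi)^{-1}-A(\eta)^{-1}}\le s\,e^{3|\xi|_*+2s},\quad s=|\xi-\eta|_*.
\end{equation}

\begin{proposition}\label{prop:wp}
For each $\xi$, the functional $\frac12\norm{A(\xi)^{-1}Bu-y_d(\xi)}_H^2+\frac\gamma2\norm u_H^2$ has a unique minimizer $u_h(\xi)$ in $\{u\in H:a\le u\le b\}$, and $u_h$ is continuous in $\xi$. The state $y_h=A^{-1}Bu_h$ and the residual $q_h=y_d-y_h$ satisfy
\begin{equation}\label{eq:apriori}
 \norm{y_h(\xi)}_V+\norm{q_h(\xi)}_H\le Ce^{|\xi|_*}.
\end{equation}
With $V$ in place of $V_h$ and $L_h$ the inclusion, the same construction gives the unique solution $(y^*,u^*)$ of \eqref{eq:ocp}.
\end{proposition}

\begin{proof}
The functional is continuous and $\gamma$-strongly convex. By \eqref{eq:Abounds} it depends continuously on $\xi$, uniformly on the box. This gives existence, uniqueness and continuity. The controls are bounded, so \eqref{eq:apriori} follows from \eqref{eq:Abounds}. Finally, the objective in \eqref{eq:ocp} is the expectation of the pathwise objectives, and it is finite by \eqref{eq:conc}.
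\end{proof}

\section{Fenchel duality and the gap functional}\label{sec:gap}

As in~\cite{LOW}, let $\psi_\gamma(t)=\max_{a\le r\le b}(tr-\frac\gamma2r^2)$, so that $\psi_\gamma'(t)=\Proj_{[a,b]}(t/\gamma)$. The first lemma will be applied to both the pathwise and the discrete problem.

\begin{lemma}[Duality gap]\label{lem:gap}
Let $T$ be a bounded operator on the $L^2$ space of a finite measure. Let $u_T$ minimize $J(u)=\frac12\norm{Tu-y_d}^2+\frac\gamma2\norm u^2$ subject to $a\le u\le b$. For $u$ in the box and arbitrary $q$, put
\[
 \Gamma(u,q)=\tfrac12\norm{Tu-y_d+q}^2+\int\Bigl(\tfrac\gamma2u^2-u\,T^*q+\psi_\gamma(T^*q)\Bigr).
\]
Then $\Gamma$ is jointly convex, $u_T=\psi_\gamma'(T^*(y_d-Tu_T))$, and
\begin{equation}\label{eq:gap}
 \norm{T(u-u_T)}^2+\gamma\norm{u-u_T}^2\le2\Gamma(u,q).
\end{equation}
\end{lemma}

\begin{proof}
The dual objective $J_*(q)=-\frac12\norm q^2+(q,y_d)-\int\psi_\gamma(T^*q)$ is concave. Expanding the square shows that $\Gamma(u,q)=J(u)-J_*(q)$, so $\Gamma$ is convex. The definition of $\psi_\gamma$ gives $\Gamma\ge0$, and hence $J_*(q)\le J(u_T)$. The optimality condition $J'(u_T)(u-u_T)\ge0$ is the stated projection formula. Since $J$ is quadratic, it also bounds the left side of \eqref{eq:gap} by $2(J(u)-J(u_T))$.
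\end{proof}

For the pathwise problem, $T=A(\xi)^{-1}B$ and $T^*=L_hA(\xi)^{-1}M$. We denote its gap by $\Gamma_\xi$. A pair that is optimal for one parameter has a small gap at nearby parameters.

\begin{lemma}\label{lem:transport}
For $\xi,\eta\in\R^K$ and $s=|\xi-\eta|_*$,
\[
 \Gamma_\xi(u_h(\eta),q_h(\eta))\le Ce^{8|\xi|_*+6s}\bigl(s^2+\min\{s^2/\gamma,s\}\bigr).
\]
\end{lemma}

\begin{proof}
Put $y'=A(\xi)^{-1}Bu_h(\eta)$, $p'=A(\xi)^{-1}Mq_h(\eta)$ and $p=A(\eta)^{-1}Mq_h(\eta)$. By \eqref{eq:Abounds}, \eqref{eq:apriori} and Assumption~\ref{ass:data},
\[
 \norm{y'-y_d(\xi)+q_h(\eta)}_H+\norm{L_h(p'-p)}_H\le Cs\,e^{4|\xi|_*+3s}.
\]
Since $u_h(\eta)=\psi_\gamma'(L_hp)$, the integrand in $\Gamma_\xi$ equals
\[
 \psi_\gamma(L_hp')-\psi_\gamma(L_hp)-\psi_\gamma'(L_hp)\,L_h(p'-p).
\]
This is at most $|L_h(p'-p)|^2/(2\gamma)$, and also at most $(b-a)|L_h(p'-p)|$.
\end{proof}

\section{The stochastic Galerkin discretization}\label{sec:sg}

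\subsection{Estimates for polynomials}

Let $\Pc_n$ be the polynomials in $\xi$ of total degree at most $n$. For functions with values in a Hilbert space $X$, we write $\norm\cdot_{\rho,X}$ for the norm of $L^2_\rho(X)$, and we omit $X$ when it is clear. The orthogonal projection onto $\Pc_n\otimes X$ is $\Pi_n$, and $z_{[n]}=(\Pi_n-\Pi_{n-1})z$ is the $n$th Hermite component of $z$. The averaged form is $\af(v,w)=\E\langle Av,w\rangle$.

\begin{lemma}\label{lem:poly}
Let $w\in\Pc_n\otimes X$. For $\beta\in\R^K$,
\begin{equation}\label{eq:shift}
 \norm{w(\cdot+\beta)}_\rho\le e^{|\beta|\sqrt n}\norm w_\rho,\qquad
 \norm{(\beta\cdot\xi)w}_\rho\le2|\beta|\sqrt{n+1}\,\norm w_\rho,
\end{equation}
and the first bound also holds for complex $\beta$. If $X=V_h$, then
\begin{equation}\label{eq:coercive}
 \af(w,w)\ge e^{-2\sigma\sqrt n}\norm w_{\rho,V}^2,\qquad
 \norm{Aw}_{\rho,V_h'}\le e^{\sigma^2+2\sigma\sqrt n}\norm w_{\rho,V}.
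\end{equation}
\end{lemma}

\begin{proof}
The Hermite expansion gives $\sum_j\norm{\partial_jw}_\rho^2\le n\norm w_\rho^2$. Thus $\beta\cdot\partial$ has norm at most $|\beta|\sqrt n$ on $\Pc_n\otimes X$. Translation by $\beta$ is $\exp(\beta\cdot\partial)$, and multiplication by $\beta\cdot\xi$ is the sum of $\beta\cdot\partial$ and its adjoint. This proves \eqref{eq:shift}. Completing the square gives
\begin{equation}\label{eq:CM}
 \E\bigl[e^{\beta\cdot\xi}\norm{w}_X^2\bigr]=e^{|\beta|^2/2}\norm{w(\cdot+\beta)}_\rho^2.
\end{equation}
Apply \eqref{eq:CM} and \eqref{eq:shift} to $\nabla w(x,\cdot)$, first with $\beta=(g_j(x))_j$ and then with $\beta=2(g_j(x))_j$. Integration against $\kappa_0\,dx$ yields \eqref{eq:coercive}, because $\norm{Aw}_{V_h'}^2\le\int_D\kappa_0e^{2g}|\nabla w|^2$.
\end{proof}

\subsection{The discrete problem and its dual}

The control terms are integrated with respect to a probability measure $Q$, with expectation $\E_Q$ and $L^2$ norms $\norm\cdot_{Q,X}$.

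\begin{assumption}\label{ass:Q}
Either $Q=\rho$, or $Q$ is a cubature rule with positive weights that is exact on $\Pc_{2P}$. In the second case we require $K\le\sqrt P$.
\end{assumption}

In both cases $\norm w_Q=\norm w_\rho$ on $\Pc_P\otimes X$. For $f\in L^2_Q(V_h')$, define $S_Pf\in\Pc_P\otimes V_h$ by
\[
 \af(S_Pf,w)=\E_Q\langle f,w\rangle\qquad(w\in\Pc_P\otimes V_h).
\]
By \eqref{eq:coercive}, this is well defined and
\begin{equation}\label{eq:SP}
 \norm{S_Pf}_{\rho,V}\le e^{2\sigma\sqrt P}\norm f_{Q,V_h'}.
\end{equation}
The discrete control $u_P\in L^2_Q(H)$ is the unique solution of
\begin{equation}\label{eq:discrete}
 \min_{a\le u\le b}\ \tfrac12\norm{S_PBu-y_d}_{Q,H}^2+\tfrac\gamma2\norm u_{Q,H}^2,
\end{equation}
and the discrete state is $y_P=S_PBu_P$. Lemma~\ref{lem:gap} applies with $T=S_PB$ and $T^*=L_hS_PM$. We denote this gap by $\Gamma_P$. In particular,
\[
 u_P=\Proj_{[a,b]}(L_hp_P/\gamma),\qquad p_P=S_PM(y_d-y_P)\in\Pc_P\otimes V_h.
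\]
With cubature and mass lumping, \eqref{eq:discrete} is the discrete problem of~\cite{LOW} for the Hermite basis and the projected target, and $p_P$ solves their reduced dual equation. The stiffness matrix is the exact one. It involves only the Hermite expansion of $\kappa$ up to degree $2P$.

\section{Convergence for arbitrary variance}\label{sec:conv}

Assumptions~\ref{ass:data}, \ref{ass:mesh} and~\ref{ass:Q} are in force. We treat two cases together:
\begin{enumerate}
\item[(i)] $\omega=P^{-1/4}\log P$, and constants may depend on an upper bound for $\mu$;
\item[(ii)] $\omega=P^{-1/2}$, and constants may depend on an upper bound for $\mu'$.
\end{enumerate}
Constants may also depend on $D$, $\kappa_0$, $a$, $b$, $C_L$ and $\norm{y_d(0)}_H$. They do not depend on $P$, $K$, $Q$, $V_h$, $\Lambda$ or $\gamma$. Until Theorem~\ref{thm:main} we assume that $P\ge P_0$ for a sufficiently large constant $P_0$. Set
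\[
 \delta=P^{-1/4}\log P\le1,\qquad k=\lceil P^{2/5}\rceil.
\]

A quantity is called \emph{negligible} if, for every $t>0$, it is at most $C_te^{-t\sqrt P}$. By \eqref{eq:SP}, a negligible load has a negligible SG solution.

For $n\ge P/4$, the ratio $(\sqrt n+\sqrt P\log n)/(\delta^2n)$ is $O(1/\log P)$. Hence, for fixed $c,C>0$ and large $P$,
\begin{equation}\label{eq:sum}
 \sum_{n\ge m}e^{C(\sqrt n+\sqrt P\log n)-c\delta^2n}\le e^{-c\delta^2m/2}\qquad(m\ge P/4).
\end{equation}
The right side is negligible, since $\delta^2P=\sqrt P\log^2P$.

\subsection{Nearly polynomial functions}

The first lemma says that a Gaussian average of local polynomials has very small high-order Hermite components. The local polynomials may depend on their centre in an arbitrary measurable way.

\begin{lemma}[Hermite components of an average]\label{lem:chaos}
Let $\xi'$ be an independent copy of $\xi$, and let $\eta=\xi+\delta\xi'$. Let $F(\eta,\xi)$ be square integrable with values in $X$, and a polynomial of degree at most $N$ in $\xi$ for each $\eta$. Then $z(\xi)=\E[F(\eta,\xi)\mid\xi]$ satisfies
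\[
 \norm{z_{[n]}}_\rho\le2^{N/2}e^{-\delta^2n/8}\norm F_{L^2}\qquad(n\ge0).
\]
\end{lemma}

\begin{proof}
The vectors $\eta_0=\eta/\sqrt{1+\delta^2}$ and $\zeta=(\delta\xi-\xi')/\sqrt{1+\delta^2}$ are independent and standard Gaussian, and $\xi=(\eta_0+\delta\zeta)/\sqrt{1+\delta^2}$. Thus $F$ has degree at most $N$ in $\zeta$.

Write $\phi=z_{[n]}$ and $\phi(\xi)=\sum_j\phi_j(\eta_0,\zeta)$, where $\phi_j$ is the $j$th Hermite component with respect to $\zeta$. Let $\tilde\zeta$ be a standard Gaussian vector with correlation $1/2$ to $\zeta$, the pair $(\zeta,\tilde\zeta)$ being independent of $\eta_0$. Put $\tilde\xi=(\eta_0+\delta\tilde\zeta)/\sqrt{1+\delta^2}$. By Mehler's formula~\cite{Janson}, a correlation $c$ acts on the $j$th Hermite component as multiplication by $c^j$. We use this once in $\zeta$ and once in $\xi$:
\[
 \sum_j2^{-j}\norm{\phi_j}_{L^2}^2=\E(\phi(\xi),\phi(\tilde\xi))_X
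 =\Bigl(\frac{1+\delta^2/2}{1+\delta^2}\Bigr)^n\norm\phi_\rho^2\le e^{-\delta^2n/4}\norm\phi_\rho^2.
\]
Therefore
\[
 \norm\phi_\rho^2=\E(F,\phi(\xi))_X=\E\Bigl(F,\sum_{j\le N}\phi_j\Bigr)_X\le\norm F_{L^2}\,2^{N/2}e^{-\delta^2n/8}\norm\phi_\rho.\qedhere
\]
\end{proof}

We call a continuous function $z:\R^K\to X$ \emph{nearly polynomial} if
\[
 \norm z_{L^4_\rho(X)}\le C\qquad\text{and}\qquad\norm{z_{[n]}}_\rho\le Ce^{-\delta^2n/64}\quad(n>P/2).
\]
Write $\Pi=\Pi_{\lfloor P/2\rfloor}$ and $R^2=\sqrt P\log P$. Define the central region
\[
 \G=\{|\xi|_*\le P^{1/3}\}\ \text{ if }Q=\rho,\qquad \G=\{|\xi|\le R\}\ \text{ otherwise}.
\]
Since $\sigma R\le P^{1/3}$ for large $P$, we have $|\xi|_*\le P^{1/3}$ on $\G$ in both cases.

\begin{lemma}[Transfer to the cubature]\label{lem:transfer}
If $z$ is nearly polynomial, then $\norm{z-\Pi z}_\rho$ and $\norm{1_\G z-\Pi z}_Q$ are negligible. Moreover, $Q(\G^c)$ is negligible, and for every $t>0$,
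\begin{equation}\label{eq:Qexp}
 \E_Q\bigl[1_\G e^{t|\xi|_*}\bigr]\le C_t.
\end{equation}
\end{lemma}

\begin{proof}
The first quantity is negligible by \eqref{eq:sum}. If $Q=\rho$, so is the second, because $\norm{1_{\G^c}z}_\rho\le C\rho(\G^c)^{1/4}$ and $\rho(\G^c)\le e^{-cP^{2/3}}$ by \eqref{eq:conc}.

Let $Q$ be a cubature rule. The orthonormal Hermite polynomials in one variable $t$ are bounded by $e^{t^2/4}$~\cite{Indritz}. Hence
\[
 \norm{z_{[n]}(\xi)}_X\le(n+1)^{K/2}e^{|\xi|^2/4}\norm{z_{[n]}}_\rho.
\]
The Hermite series therefore converges locally uniformly, and its sum is the continuous function $z$. Since $K\le\sqrt P$, \eqref{eq:sum} shows that $\sup_\G\norm{z-\Pi z}_X$ is negligible.

Next put $j=\lceil\sqrt P\rceil$. The polynomial $|\xi|^{2j}\norm{\Pi z}_X^2$ has degree at most $2P$. Positivity and exactness of $Q$ give
\[
 \norm{1_{\G^c}\Pi z}_Q\le\norm{(|\xi|/R)^j\,\Pi z}_\rho
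 \le\norm{(|\xi|/R)^jz}_\rho+\sum_{n>P/2}\norm{|\xi|^jz_{[n]}}_\rho.
\]
Since $\E|\xi|^{4j}\le(K+4j)^{2j}$, H\"older's inequality bounds the first term on the right by $C(C/\log P)^{j/2}$, which is negligible. Repeated use of \eqref{eq:shift} gives $\norm{|\xi|^jz_{[n]}}_\rho\le(4K(n+j))^{j/2}\norm{z_{[n]}}_\rho$. So the sum is negligible by \eqref{eq:sum}.

Taking $z=1$ shows that $Q(\G^c)$ is negligible. Finally, $z(\xi)=\E[e^{t|\xi+\delta\xi'|_*}\mid\xi]$ is nearly polynomial by Lemma~\ref{lem:chaos} with $N=0$, and $z(\xi)\ge e^{t|\xi|_*}$ by Jensen's inequality. Thus \eqref{eq:Qexp} follows from $\norm{\Pi z}_Q=\norm{\Pi z}_\rho\le\norm z_\rho$.
\end{proof}

\subsection{Loads on which the Galerkin method is stable}

Plain Gaussian averaging has width $\delta$. In case~(ii) a positive polynomial weight reduces the width to $P^{-1/2}$.

\begin{lemma}[Averaging weight]\label{lem:weight}
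There is a polynomial $W\ge0$ with $\E W=1$, $\deg W\le\delta^2P/1000$ and $\norm W_{L^4_\rho}\le e^{\delta^2P/1000}$, such that a random vector $\theta$ with law $W\rho$ satisfies
\begin{equation}\label{eq:theta}
 (\E|\theta|_*^r)^{1/r}\le C\sqrt r\quad(r\ge1),\qquad \delta\,(\E|\theta|_*^4)^{1/4}\le C\omega.
\end{equation}
\end{lemma}

\begin{proof}
In case (i), and whenever $\mu'=0$, take $W=1$. For case (ii), let $n$ be odd, let $T_n$ be the Chebyshev polynomial, and put
\[
 w_n(t)=t^{-1}T_n\bigl(t/(5\sqrt n)\bigr).
\]
This is a polynomial of degree $n-1$. We have $|T_n(s)|=|\sin(n\arcsin s)|$ for $|s|\le1$, and $|T_n(s)|\le(2|s|)^n\le e^{ns^2}$ otherwise. Hence $|w_n(t)|\le\min\{\sqrt n,1/|t|\}e^{t^2/25}$ for all $t$, and $|w_n(t)|\ge c\sqrt n$ for $|t|\le n^{-1/2}$. The probability density proportional to $w_n(t)^6e^{-t^2/2}$ is therefore at most
\[
 C\sqrt n\,\min\{1,(\sqrt n|t|)^{-6}\}\,e^{-t^2/4}.
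\]
Under this density, $t$ has $L^4$ norm at most $Cn^{-1/2}$ and $L^r$ norm at most $C\sqrt r$.

Put $m=\delta^2P/12000$ and $m_j=m(|e_j|_*/\mu')^{2/3}$, so that $\sum_jm_j=m$. Let $n_j=2\lfloor m_j\rfloor+1\ge m_j$, and let $W$ be the multiple of $\prod_jw_{n_j}(\xi_j)^6$ with mean one. Its degree is at most $12m$. From $|\theta|_*\le\sum_j|e_j|_*|\theta_j|$ we obtain the first bound in \eqref{eq:theta}, and also
\[
 \delta\,(\E|\theta|_*^4)^{1/4}\le C\delta\sum_j|e_j|_*n_j^{-1/2}\le C\delta\mu'm^{-1/2}\le CP^{-1/2}.
\]
Finally, $W=w^2$ for a polynomial $w$ with $\norm w_\rho=1$ and degree at most $6m$. Hypercontractivity~\cite{Janson} gives $\norm W_{L^4_\rho}=\norm w_{L^8_\rho}^2\le7^{6m}\le e^{\delta^2P/1000}$.
\end{proof}

By \eqref{eq:theta}, $\E e^{t|\theta|_*}\le C_t$ for every $t$. We write
\[
 \bar f(\xi)=\E_\theta f(\xi+\delta\theta).
\]
This is an average with respect to a probability measure, so it preserves pointwise bounds. The next proposition shows that a very small change of $\bar f$ on $\G$ gives a load for which the SG method is accurate.

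\begin{proposition}[Stable loads]\label{prop:stable}
Let $f:\R^K\to V_h'$ be continuous with $\norm{f(\xi)}_{V_h'}\le Ce^{|\xi|_*}$. There is a continuous $z:\R^K\to V_h$ such that
\begin{equation}\label{eq:pointwise}
 \norm{z(\xi)-A(\xi)^{-1}\bar f(\xi)}_V\le Ce^{2|\xi|_*-k}\qquad(\xi\in\R^K),
\end{equation}
and such that, for $\hat z=S_P(1_\G Az)$, both $\norm{\hat z-z}_{\rho,V}$ and $\norm{\hat z-1_\G z}_{Q,V}$ are negligible.
\end{proposition}

\begin{proof}
Let $Y(\eta,\xi)$ be the Taylor polynomial of degree $k-1$, centred at $\eta$, of the map $\xi\mapsto A(\xi)^{-1}f(\eta)$. The load is frozen at $\eta$, so no smoothness of $f$ is needed. Define
\[
 z(\xi)=\E_\theta Y(\xi+\delta\theta,\xi).
\]

\emph{Step 1: the pointwise bound.} Fix $\xi$ and $\eta$, and put $s=|\xi-\eta|_*$. For complex $t$ with $|t|s\le1/2$ we have $\operatorname{Re}e^{tg(x,\xi-\eta)}\ge1/3$. On this disc, $A(\eta+t(\xi-\eta))^{-1}f(\eta)$ is therefore holomorphic in $t$ and bounded by $3e^{|\eta|_*}\norm{f(\eta)}$. By Cauchy's estimate, its $j$th Taylor coefficient is bounded by $3e^{|\eta|_*}\norm{f(\eta)}(2s)^j$. If $s\le1/4$, we sum the tail of the series at $t=1$. If $s>1/4$, we estimate $Y$ and $A(\xi)^{-1}f(\eta)$ separately, using $(2s)^j\le2^{-j}(4s)^k$ for $0\le j<k$. In both cases,
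\begin{equation}\label{eq:taylor}
 \norm{Y(\eta,\xi)-A(\xi)^{-1}f(\eta)}_V\le7e^{|\eta|_*+s}\norm{f(\eta)}(4s)^k\le Ce^{2|\xi|_*+3s}(4s)^k.
\end{equation}
For $s=\delta|\theta|_*$, \eqref{eq:theta} and the Cauchy--Schwarz inequality give
\[
 \E_\theta[e^{3s}(4s)^k]\le C(C\delta\sqrt k)^k\le Ce^{-k},
\]
because $\delta^2k\to0$. This proves \eqref{eq:pointwise}. It also shows that $z$ and $Az$ are bounded in $L^4_\rho$. They are continuous by dominated convergence.

\emph{Step 2: $z$ and $Az$ are nearly polynomial.} In the notation of Lemma~\ref{lem:chaos}, $z=\E[F\mid\xi]$ with
\[
 F(\eta,\xi)=W\bigl((\eta-\xi)/\delta\bigr)\,Y(\eta,\xi).
\]
The degree of $F$ in $\xi$ is at most $k+\deg W\le\delta^2P/500$. By \eqref{eq:taylor} and \eqref{eq:conc}, $Y(\xi+\delta\xi',\xi)$ is bounded in $L^4$. Hence $\norm F_{L^2}\le Ce^{\delta^2P/1000}$, and Lemma~\ref{lem:chaos} gives
\[
 \norm{z_{[n]}}_\rho\le Ce^{\delta^2P/500-\delta^2n/8}\le Ce^{-\delta^2n/16}\qquad(n\ge P/4).
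\]
So $z$ is nearly polynomial. Summing over the components with \eqref{eq:coercive} and \eqref{eq:sum}, we also find
\begin{equation}\label{eq:Atail}
 \norm{A(z-\Pi_{m-1}z)}_\rho\le Ce^{-\delta^2m/32}\qquad(m\ge P/4).
\end{equation}

Now let $n>P/2$ and $m=\lceil n/2\rceil$. In $A\Pi_{m-1}z$, replace $e^g$ by $\sum_{j<m}g^j/j!$. The result is a polynomial of degree at most $2m-2<n$. By \eqref{eq:shift}, applied at each $x$, the replacement error in $L^2_\rho(V_h')$ is at most
\[
 \sum_{j\ge m}\frac{(2\sigma\sqrt{2j})^j}{j!}\norm z_\rho\le C\sum_{j\ge m}\Bigl(\frac{8\sigma}{\sqrt j}\Bigr)^j\le Ce^{-m}.
\]
Together with \eqref{eq:Atail}, this gives $\norm{(Az)_{[n]}}_\rho\le Ce^{-\delta^2n/64}$.

\emph{Step 3: the Galerkin solution.} For $w\in\Pc_P\otimes V_h$, exactness of $Q$ gives
\[
 \af(\hat z-\Pi z,w)=\E_Q\langle1_\G Az-\Pi(Az),w\rangle+\E\langle\Pi(Az)-Az,w\rangle+\E\langle A(z-\Pi z),w\rangle.
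\]
By Lemma~\ref{lem:transfer} and \eqref{eq:Atail}, the right side is bounded by a negligible multiple of $\norm w_\rho$. Take $w=\hat z-\Pi z$. Then \eqref{eq:coercive} shows that $\norm w_\rho=\norm w_Q$ is negligible. Lemma~\ref{lem:transfer}, applied to $z$, completes the proof.
\end{proof}

\subsection{Error estimates}

\begin{theorem}[Convergence for arbitrary variance]\label{thm:main}
Let Assumptions~\ref{ass:data}, \ref{ass:mesh} and~\ref{ass:Q} hold. Let $a<b$, $0<\gamma\le1$ and $P\ge\max\{2,\log^3\Lambda\}$. Then
\begin{equation}\label{eq:main}
 \norm{y_P-y_h}_{\rho,H}^2+\gamma\norm{u_P-u_h}_{Q,H}^2\le C\,\frac{\omega^2}{\gamma+\omega}
\end{equation}
with $\omega=P^{-1/4}\log P$. The constant depends only on $D$, $\kappa_0$, $a$, $b$, $C_L$, $\norm{y_d(0)}_H$ and an upper bound for $\mu$. The same estimate holds with $\omega=P^{-1/2}$ if $C$ may depend on an upper bound for $\mu'$.
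\end{theorem}

\begin{proof}
For $P<P_0$ the left side is bounded, by \eqref{eq:SP} and \eqref{eq:apriori}. So let $P\ge P_0$ and put $\varepsilon=\omega^2/(\gamma+\omega)$. The quantities $1/P$, $\omega^2$ and $\min\{\omega^2/\gamma,\omega\}$ are all at most $C\varepsilon$.

\emph{Step 1: the averaged pair.} Joint convexity of $\Gamma_\xi$, Lemma~\ref{lem:transport} and \eqref{eq:theta} give, for every $\xi$,
\begin{equation}\label{eq:avgap}
 \Gamma_\xi(\bar u_h(\xi),\bar q_h(\xi))\le\E_\theta\Gamma_\xi\bigl(u_h(\xi+\delta\theta),q_h(\xi+\delta\theta)\bigr)\le C\varepsilon\,e^{8|\xi|_*}.
\end{equation}
Put $y^\circ=A^{-1}B\bar u_h$ and $p^\circ=A^{-1}M\bar q_h$. By \eqref{eq:gap}, \eqref{eq:conc} and \eqref{eq:Qexp},
\begin{equation}\label{eq:averr}
 \norm{y^\circ-y_h}_{\rho,H}^2+\gamma\norm{1_\G(\bar u_h-u_h)}_{Q,H}^2\le C\varepsilon.
\end{equation}

\emph{Step 2: an admissible control.} Let $u_0=(a+b)/2$ and $v=(1-P^{-1})u_h+P^{-1}u_0$. Then $\bar v$ lies in the box, at distance at least $(b-a)/(2P)$ from both bounds. Apply Proposition~\ref{prop:stable} to $f=Bv$ and to $f=Mq_h$, and call the results $z_1$ and $z_2$. By \eqref{eq:pointwise}, the residuals
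\[
 r_1=Az_1-B\bar v,\qquad r_2=Az_2-M\bar q_h
\]
are bounded by $Ce^{3|\xi|_*-k}$. Since $\Lambda\le e^{P^{1/3}}$, we have
\begin{equation}\label{eq:res}
 \Lambda\norm{r_i(\xi)}_{V_h'}\le Ce^{4P^{1/3}-P^{2/5}}\le P^{-2}\qquad(\xi\in\G).
\end{equation}
Define
\[
 (\hat u,\hat q)=(\bar v+B^+r_1,\ \bar q_h+M^+r_2)\ \text{ on }\G,\qquad(\hat u,\hat q)=(u_0,0)\ \text{ on }\G^c.
\]
By \eqref{eq:res}, $a\le\hat u\le b$ for large $P$. This is the only place where $a<b$ is used.

Let $\hat y=S_PB\hat u$ and $\hat p=S_PM\hat q$. By construction, $M\hat q=1_\G Az_2$ and $B\hat u=1_\G Az_1+1_{\G^c}Bu_0$. The last term is a negligible load. Hence, by Proposition~\ref{prop:stable},
\begin{equation}\label{eq:negl}
 \norm{\hat y-z_1}_{\rho,V},\quad\norm{\hat y-1_\G z_1}_{Q,V},\quad\norm{\hat p-1_\G z_2}_{Q,V}\quad\text{are negligible.}
\end{equation}
Combining this with \eqref{eq:pointwise}, \eqref{eq:res}, \eqref{eq:conc} and \eqref{eq:Qexp}, we obtain
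\begin{equation}\label{eq:close}
\begin{aligned}
 \norm{\hat y-y^\circ}_{\rho,V}+\norm{1_\G(\hat y-y^\circ)}_{Q,V}+\norm{1_\G(\hat p-p^\circ)}_{Q,V}&\le C/P,\\
 \norm{1_\G(\hat u-\bar u_h)}_{Q,H}+\norm{1_\G(\hat q-\bar q_h)}_{Q,H}&\le C/P.
\end{aligned}
\end{equation}

\emph{Step 3: the discrete gap.} Put
\[
 \Psi(y,u,q,p)=\tfrac12\norm{y-y_d+q}_H^2+\int_D\Bigl(\tfrac\gamma2u^2-uL_hp+\psi_\gamma(L_hp)\Bigr).
\]
Then $\Gamma_P(\hat u,\hat q)=\E_Q\Psi(\hat y,\hat u,\hat q,\hat p)$ and $\Gamma_\xi(\bar u_h,\bar q_h)=\Psi(y^\circ,\bar u_h,\bar q_h,p^\circ)$.

On $\G^c$ the integrand of $\Gamma_P$ is at most $C(1+\norm{y_d}_H^2+\norm{\hat y}_V^2+\norm{\hat p}_V^2)$. We have $\E_Q\norm{y_d}_H^4\le CP$. This follows from \eqref{eq:conc} if $Q=\rho$, and from $|\xi|_*\le\sigma|\xi|$ and exactness otherwise. So the contribution of $\G^c$ is negligible, by Lemma~\ref{lem:transfer} and \eqref{eq:negl}.

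On $\G$, the target and all arguments of $\Psi$ are bounded in $L^2_Q$, by \eqref{eq:Qexp} and \eqref{eq:close}. The function $\psi_\gamma$ has Lipschitz constant $\max\{|a|,|b|\}$, and the other terms of $\Psi$ are quadratic. Thus \eqref{eq:close}, \eqref{eq:avgap} and \eqref{eq:Qexp} give
\[
 \Gamma_P(\hat u,\hat q)\le\E_Q\bigl[1_\G\Gamma_\xi(\bar u_h,\bar q_h)\bigr]+C/P\le C\varepsilon.
\]

\emph{Step 4: conclusion.} Apply \eqref{eq:gap} to the discrete problem. Since $y_P-\hat y\in\Pc_P\otimes V_h$, its norms with respect to $Q$ and $\rho$ agree, and so
\[
 \norm{y_P-\hat y}_{\rho,H}^2+\gamma\norm{u_P-\hat u}_{Q,H}^2\le C\varepsilon.
\]
Both $u_P$ and $u_h$ are bounded, so their difference on $\G^c$ is negligible in $L^2_Q(H)$. The triangle inequality with \eqref{eq:averr} and \eqref{eq:close} now yields \eqref{eq:main}.
\end{proof}

For fixed $\gamma$ both errors are $O(\omega)$. The state error is $O(\omega^{1/2})$ uniformly in $\gamma$, and no assumption on the active set is involved.

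\begin{remark}
The order $P^{-1/2}$ cannot be improved under Assumption~\ref{ass:data}. Take $K=1$, $g=0$, $|\xi|_*=|\xi|$, $a<0<b$ and a fixed finite element space with $L_h$ the inclusion. Let $\phi$ be an $H$-normalized eigenfunction of $A^{-1}M$, and put $y_d=\lambda^{-1}\sin(\lambda\xi)\phi$ with $\lambda^2=2P$. For large $P$ the bounds are inactive, and $y_h=cy_d$ with $c>0$ independent of $P$. The squared moduli of the Hermite coefficients of $e^{i\lambda\xi}$ are the Poisson probabilities with mean $2P$. Hence $\norm{\Pi_P\sin(\lambda\xi)}_\rho\to0$, while $\norm{\sin(\lambda\xi)}_\rho^2\to1/2$. So $y_h$ has distance at least $c'P^{-1/2}$ from $\Pc_P\otimes V_h$.
\end{remark}

The constant in case (i) does not grow with $K$. We can therefore refine all three discretizations together.

\begin{corollary}[Full convergence]\label{cor:full}
Let $g=\sum_{j\ge1}g_j\xi_j$ converge almost surely in $L^\infty(D)$, let $y_d\in H$ be deterministic, and let $(y^*,u^*)$ solve \eqref{eq:ocp}. Suppose that the spaces $V_h$ approximate every element of $V$ as $h\to0$, and that $\norm{L_hv-v}_H\le Ch\norm v_V$. Compute $(y_P,u_P)$ from the first $K$ terms of $g$. Let $K,P\to\infty$ and $h\to0$, subject to Assumptions~\ref{ass:mesh} and~\ref{ass:Q} and to $P\ge\log^3\Lambda$. Then $\E\norm{y_P-y^*}_H^2\to0$. If $Q=\rho$, then also $\E\norm{u_P-u^*}_H^2\to0$.
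\end{corollary}

\begin{proof}
By Jensen's inequality and Fernique's theorem~\cite{LT}, every truncation satisfies $\mu\le\E\norm g_{L^\infty}<\infty$. By Theorem~\ref{thm:main}, it therefore suffices to show that $(y_h,u_h)\to(y^*,u^*)$ in mean square.

Fix a realization for which the series converges. The operators $A^{-1}B$ converge in $\mathcal L(H)$ to the exact solution operator. Indeed, the truncation error is estimated as in \eqref{eq:Abounds}, and the error due to $L_h$ is $O(h)$. The Galerkin error tends to zero by C\'ea's lemma and the compactness of the embedding $H\to V'$. So the pathwise objectives converge uniformly on the box, and strong convexity gives convergence of their minimizers and states. By \eqref{eq:apriori} and \eqref{eq:conc} the pairs $(y_h,u_h)$ have bounded fourth moments. Hence they converge in mean square.
\end{proof}

The hypothesis on $g$ holds for the Karhunen--Lo\`eve expansion of every centred Gaussian field with continuous paths on $\overline D$, by the It\^o--Nisio theorem~\cite{LT}. This includes the exponential covariance used in~\cite{LOW}, with any standard deviation.

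\section{Instability of the Galerkin state equation}\label{sec:examples}

We now show that Theorem~\ref{thm:main} does not come from convergence of $S_P$. That SG approximations can diverge for lognormal coefficients was found by Mugler and Starkloff~\cite{MS}. We need a criterion that applies to optimal controls. Its proof adapts the classical arcsine law for orthogonal polynomials with exponential weights~\cite{Nevai} and Hille's relation between Hermite series and strips of holomorphy~\cite{Hille}.

Throughout this section $K=1$, $Q=\rho$, the space $V_h$ is fixed, and $g_1\ge\beta$ for a constant $\beta>0$. Write $\norm w_\af^2=\af(w,w)$. Let $\mathcal O_n$ be the $\af$-orthogonal complement of $\Pc_{n-1}\otimes V_h$ in $\Pc_n\otimes V_h$.

\begin{lemma}\label{lem:arcsine}
For every $\beta'\in(0,\beta)$ there is a constant $C$ such that $\norm w_\af\le Ce^{-\beta'\sqrt n}\norm w_{\rho,V}$ for all $n$ and all $w\in\mathcal O_n$.
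\end{lemma}

\begin{proof}
Multiplication by $\xi$ is symmetric with respect to $\af$. It therefore splits as $J_++J_0+J_-$, where the three parts map $\mathcal O_n$ into $\mathcal O_{n+1}$, $\mathcal O_n$ and $\mathcal O_{n-1}$, and $J_-=J_+^*$. The map $J_+:\mathcal O_n\to\mathcal O_{n+1}$ preserves the leading coefficient, so it is bijective. Gaussian integration by parts gives
\[
 |\af(\xi v,w)-\af(\partial_\xi v,w)-\af(v,\partial_\xi w)|\le\sigma\norm v_\af\norm w_\af.
\]
Taking $v,w\in\mathcal O_n$ shows that $\norm{J_0}\le\sigma$. Now take $v\in\mathcal O_n$ and $w=J_+v$. Then $\partial_\xi w-(n+1)v$ has degree below $n$, and so
\[
 \bigl|\norm w_\af^2-(n+1)\norm v_\af^2\bigr|\le\sigma\norm v_\af\norm w_\af.
\]
All singular values of $J_+:\mathcal O_n\to\mathcal O_{n+1}$ therefore lie within $\sigma$ of $\sqrt{n+1}$. Hence $J_-J_+$ and $J_+J_-$ both equal $nI+O(\sqrt n)$ on $\mathcal O_n$.

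Choose any $w_n\in\mathcal O_n$ with $\norm{w_n}_\af=1$. Let $\nu_n$ be the law of $\xi/\sqrt n$ under the probability measure $\langle Aw_n,w_n\rangle\,d\rho$. Expand its $m$th moment $n^{-m/2}\af(\xi^mw_n,w_n)$ into words in $J_+,J_0,J_-$. Words containing $J_0$ contribute $O(n^{-1/2})$. Words with unequal numbers of $J_+$ and $J_-$ contribute zero. Every other word contributes $1+O(n^{-1/2})$, as one sees by removing adjacent opposite pairs. The moments thus tend to $\binom m{m/2}$ for even $m$ and to zero for odd $m$. Consequently $\nu_n$ converges weakly to the arcsine law on $[-2,2]$.

In particular, $\nu_n((-\infty,-2\beta'/\beta))\ge c>0$ for large $n$. For the corresponding values of $\xi$ we have $e^g\le e^{-2\beta'\sqrt n}$. Hence $\norm{w_n}_{\rho,V}^2\ge ce^{2\beta'\sqrt n}$. Choosing each $w_n$ to minimize this norm proves the lemma.
\end{proof}

\begin{proposition}\label{prop:analytic}
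Let $f\in L^\infty_\rho(V_h')$ and $0\le\tau<\beta$. If $\norm{S_Pf}_{\rho,H}=O(e^{\tau\sqrt P})$, then $A^{-1}f$ agrees almost everywhere with a function holomorphic in the strip $|\operatorname{Im}\xi|<\beta-\tau$.
\end{proposition}

\begin{proof}
The differences $w_n=S_nf-S_{n-1}f$ belong to $\mathcal O_n$. All norms on $V_h$ are equivalent, so Lemma~\ref{lem:arcsine} gives $\norm{w_n}_\af\le C_te^{-t\sqrt n}$ for every $t<\beta-\tau$. By \eqref{eq:CM} and \eqref{eq:shift},
\[
 \norm{w_n(\cdot+is)}_\af\le e^{|s|\sqrt n}\norm{w_n}_\af\qquad(s\in\R).
\]
So $S_Pf$ converges in $L^2$ on compact subsets of the strip, and its limit $z$ is holomorphic. It also converges to $z$ in the norm $\norm\cdot_\af$. Hence $Az-f$ belongs to $L^{3/2}_\rho(V_h')$ and is orthogonal to all polynomials. These are dense in $L^3_\rho$, and so $Az=f$.
\end{proof}

In both examples $L_h$ is the inclusion, $y_d$ is deterministic, and $0<a<b$. A positive lower bound is also used in the second experiment of~\cite{LOW}.

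\medskip\noindent\textbf{Example 1 (the pathwise optimal control is an unstable load).}
Let $\beta>0$ be arbitrary, and let $V_h$ be a finite element space containing a function that is positive in $D$. Suppose that $u_h$ is not identically $a$, which holds for a suitable target. We claim that
\[
 \limsup_{P\to\infty}P^{-1/2}\log\norm{S_PBu_h}_{\rho,H}\ge\beta.
\]
As $\xi\to+\infty$, the adjoint $A^{-1}Mq_h$ tends to zero in $V_h$, and hence uniformly on $D$. Since $a>0$, the projection formula gives $u_h(\xi)\equiv a$ for all large $\xi$. If the claim were false, Proposition~\ref{prop:analytic} would make $Bu_h=Ay_h$ real analytic in $\xi$. Then $B(u_h-a)=0$ for all $\xi$. Testing with the positive function gives $u_h\equiv a$, a contradiction.

Thus, however small the variance, the sequence $S_PBu_h$ is unbounded. Yet $u_P\to u_h$ and $S_PBu_P\to y_h$ at the rate $P^{-1/2}$, by Theorem~\ref{thm:main}.

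\medskip\noindent\textbf{Example 2 (the control must be random).}
Let $D=(-1,1)$ and $\kappa_0=1$, and let $g_1=2$ on $(-1,0)$ and $g_1=4$ on $(0,1)$. Use linear elements with a node at $0$, and put $\phi(x)=1-|x|$. Then
\[
 \langle A(\xi)\phi,v\rangle=(e^{2\xi}+e^{4\xi})\,v(0)\qquad(v\in V_h).
\]
For a deterministic control it follows that $(S_PBu)(0,\xi)=(u,\phi)_H\,m_P(\xi)$. Here $m_P$ is the SG solution of $(e^{2\xi}+e^{4\xi})m=1$. The function $m$ has poles at $\pm i\pi/2$, and $\pi/2<2=\beta$. Proposition~\ref{prop:analytic}, applied on the span of $\phi$, shows that $\norm{m_P}_\rho$ is unbounded. Every admissible control satisfies $(u,\phi)_H\ge a$. So if \eqref{eq:discrete} is restricted to deterministic controls, its optimal values are unbounded in $P$, although the exact optimal value is finite. The same example shows that Theorem~\ref{thm:main} fails for $a=b$.

\section{Conclusions}\label{sec:concl}

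The dual stochastic Galerkin discretization of~\cite{LOW} extends to lognormal coefficients with the ordinary Gaussian measure and the ordinary Hermite basis. For a random control with $a<b$ it converges for every variance, provided that $P\ge\log^3\Lambda$ and, when cubature is used, $K\le\sqrt P$. The state equation remains unstable, but the box always contains nearly optimal controls that do not excite the instability. Example~2 shows that this can fail for deterministic controls.

The estimates are asymptotic, and the constants produced by the proof are very large. We have not estimated the adjoint or the gradient of the state, and with cubature we have bounded the control error only at the nodes. We do not know whether the conditions linking $P$ to the mesh and to $K$ are necessary. Finally, the spectral bounds in~\cite{LOW} rest on uniform ellipticity, so degree-robust preconditioning of the lognormal Newton systems remains a separate question.

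\begin{thebibliography}{99}
\bibitem{AUH} A. A. Ali, E. Ullmann, and M. Hinze, \emph{Multilevel Monte Carlo analysis for optimal control of elliptic PDEs with random coefficients}, SIAM/ASA J. Uncertain. Quantif., 5 (2017), pp.~466--492.
\bibitem{BCDM} M. Bachmayr, A. Cohen, R. DeVore, and G. Migliorati, \emph{Sparse polynomial approximation of parametric elliptic PDEs. Part II: Lognormal coefficients}, ESAIM Math. Model. Numer. Anal., 51 (2017), pp.~341--363.
\bibitem{CG} P. Chen and O. Ghattas, \emph{Sparse polynomial approximation for optimal control problems constrained by elliptic PDEs with lognormal random coefficients}, arXiv:1903.05547, 2019.
\bibitem{DL} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.
\bibitem{DS} T. Dupont and R. Scott, \emph{Polynomial approximation of functions in Sobolev spaces}, Math. Comp., 34 (1980), pp.~441--463.
\bibitem{EH} M. Eigel and N. Hegemann, \emph{On the convergence of adaptive Galerkin FEM for parametric PDEs with lognormal coefficients}, arXiv:2302.02839, 2023.
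\bibitem{EMPS} M. Eigel, M. Marschall, M. Pfeffer, and R. Schneider, \emph{Adaptive stochastic Galerkin FEM for lognormal coefficients in hierarchical tensor representations}, Numer. Math., 145 (2020), pp.~655--692.
\bibitem{GS} R. G. Ghanem and P. D. Spanos, \emph{Stochastic Finite Elements: A Spectral Approach}, Springer, 1991.
\bibitem{Git} C. J. Gittelson, \emph{Stochastic Galerkin discretization of the log-normal isotropic diffusion problem}, Math. Models Methods Appl. Sci., 20 (2010), pp.~237--263.
\bibitem{Hille} E. Hille, \emph{Contributions to the theory of Hermitian series}, Duke Math. J., 5 (1939), pp.~875--936.
\bibitem{HIK} M. Hinterm\"uller, K. Ito, and K. Kunisch, \emph{The primal-dual active set strategy as a semismooth Newton method}, SIAM J. Optim., 13 (2002), pp.~865--888.
\bibitem{Hinze} M. Hinze, \emph{A variational discretization concept in control constrained optimization: The linear-quadratic case}, Comput. Optim. Appl., 30 (2005), pp.~45--61.
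\bibitem{Indritz} J. Indritz, \emph{An inequality for Hermite polynomials}, Proc. Amer. Math. Soc., 12 (1961), pp.~981--983.
\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{LOW} Z. Li, A. Onwunta, and H. Wang, \emph{A preconditioned semismooth Newton method for box-constrained elliptic optimal control problems with random coefficients}, arXiv:2611.00246, 2026.
\bibitem{MS} A. Mugler and H.-J. Starkloff, \emph{On the convergence of the stochastic Galerkin method for random elliptic partial differential equations}, ESAIM Math. Model. Numer. Anal., 47 (2013), pp.~1237--1263.
\bibitem{Nevai} P. Nevai, \emph{G\'eza Freud, orthogonal polynomials and Christoffel functions. A case study}, J. Approx. Theory, 48 (1986), pp.~3--167.
\bibitem{Repin} S. I. Repin, \emph{A posteriori error estimation for variational problems with uniformly convex functionals}, Math. Comp., 69 (2000), pp.~481--500.
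\bibitem{RW} E. Rosseel and G. N. Wells, \emph{Optimal control with stochastic PDE constraints and uncertain controls}, Comput. Methods Appl. Mech. Engrg., 213--216 (2012), pp.~152--167.
\bibitem{Tro} F. Tr\"oltzsch, \emph{Optimal Control of Partial Differential Equations}, American Mathematical Society, 2010.
\bibitem{WY} M. Winkler and H. Y\"ucel, \emph{A stochastic Galerkin method for optimal Dirichlet boundary control problems with uncertain data}, arXiv:2506.11479, 2025.
\end{thebibliography}

\end{document}
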